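# Rigging the pre-round in gender neutral stable marriage procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stable marriage problem, the side that proposes in the Gale-Shapley algorithm obtains its best stable matching. Pini, Rossi, Venable and Walsh counter this bias with a pre-round, which uses the reported preferences to decide who proposes. We ask how well a pre-round can be protected from agents who lie so that their own side wins it.

We answer this question asymptotically for $n$ men and $n$ women with independent, uniformly random, complete preference lists. Against the best gender neutral pre-round, a fully informed coalition made of a fraction $\alpha$ of one gender wins with probability $1/(2-\alpha)$. The expected number of agents who can single-handedly turn a loss for their side into a win is $1/2$. If the pre-round must also be peer indifferent, the optimal values become $1/(1+(1-\alpha)^2)$ and $1$. The signature rule of Pini et al. attains these, for every $\alpha$ at once.

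## 1. Introduction

In the stable marriage problem, $n$ men and $n$ women rank each other, and we look for a matching that no man and woman would both like to abandon for each other. The Gale-Shapley algorithm [12] finds one by letting one side propose. The choice of side matters a great deal. With uniformly random preferences, the proposers obtain partners of average rank about $\ln n$, and the other side partners of average rank about $n/\ln n$ [21].

Pini, Rossi, Venable and Walsh [20] suggested making this choice in a *pre-round*. Their rule computes a signature from the lists of each gender and compares the two. It is gender neutral, since it has no built-in favourite side. It is also peer indifferent, since it ignores the agents' names. They note that a voting rule could be used instead.

However, a choice that is computed from reports can be changed by false reports. How often can an agent, or a coalition of one gender, seize the right to propose? Which pre-round makes this least likely? We answer these questions for uniformly random complete lists and manipulators who know the other lists.

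Our first contribution is the optimum under gender neutrality alone. Up to a negligible error, the best pre-round lets $k$ agents of one gender win with probability $n/(2n-k)$. The same argument applies to every gender neutral stable marriage procedure, whether or not it uses a pre-round. For odd $n$, it gives a distribution of profiles on which all such procedures can be manipulated, although the Gale-Shapley algorithm cannot.

Our second contribution is an analysis of the signature rule. A coalition of $\alpha n$ agents of one gender wins it with probability tending to $1/(1+(1-\alpha)^2)$. On average, only $1+o(1)$ of the $2n$ agents are *pivotal*, that is, able to turn a loss for their side into a win on their own.

Our final and main contribution is that no gender neutral, peer indifferent pre-round does asymptotically better in either respect. The optimal limiting values are therefore as follows.

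| Pre-round | Winning probability of $\alpha n$ agents of one gender | Expected number of pivotal agents |
|---|---|---|
| Gender neutral | $1/(2-\alpha)$ | $1/2$ |
| Gender neutral and peer indifferent | $1/(1+(1-\alpha)^2)$ | $1$ |

The lower bounds allow arbitrary functions of the profile. In the second row, the bound on pivotal agents holds even if we count only those who can find their lie by trying polynomially many random lists. Thus a voting rule that is NP-hard to manipulate cannot lower it.

The table measures control of the pre-round. A lie that wins the pre-round may also change the set of stable matchings, and we do not claim that it always benefits the liar.

## 2. Background

### 2.1 Pre-rounds

A *profile* $p$ gives each of the men $m_1,\dots,m_n$ and women $w_1,\dots,w_n$ a strict order on the other gender. Unless stated otherwise, these lists are independent and uniformly random. The *mirror* $p^T$ is obtained by exchanging $m_i$ and $w_i$ for every $i$. For a function $f$ on profiles, we write $f^T(p)=f(p^T)$.

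A *pre-round* is a function $f$ from profiles to $\{0,1\}$. The women *win*, and propose, if $f(p)=1$. Otherwise the men win.

To compute the *signature* of a gender [20], concatenate its $n$ lists. Then take the lexicographic minimum over all orders of these lists and all numberings of the other gender. The *signature rule*, called the gn-rule in [20], lets the women win exactly when the male signature is the smaller.

We call $f$ *peer indifferent* if it is invariant under renaming the men and renaming the women. We call it *gender neutral* if $f^T(p)=1-f(p)$ whenever the two signatures of $p$ differ. Likewise, a stable marriage procedure is gender neutral if it commutes with mirroring on these profiles. Some exception is necessary: for $n\ge3$, no stable procedure commutes with mirroring on all profiles [8, 4]. In particular, equal signatures do not force a unique stable matching, contrary to a remark in [20].

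The exception is very rare. If a fixed set of $r$ agents may rewrite their lists after seeing the others, then

$$\Pr(\text{they can make the signatures equal})\le (n!)^{2-(n-r)}. \tag{1}$$

Indeed, there are $(n!)^2$ ways to identify the rows and columns of the men's table with those of the women's table. Each requires at least $n-r$ disjoint pairs of truthful lists to agree.

### 2.2 Winning the pre-round

A coalition of one gender *can win* at $p$ if some choice of its lists makes its side win while the other lists stay fixed. Let $V_k(f)$ be the largest probability of this event over all such coalitions of size $k$. The coalition is fixed before the profile is drawn.

An agent is *pivotal* if their side loses at $p$ but they can win alone. Let $N(f)$ be the expected number of pivotal agents.

Let $\theta_a(p)$ be the probability that the side of agent $a$ wins when $a$'s list is redrawn at random. A pivotal agent is *easily pivotal* if $\theta_a\ge n^{-2}$. Such an agent finds a winning lie among $n^3$ random lists with probability at least $1-e^{-n}$.

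### 2.3 Two tools

**The Loomis-Whitney inequality** [17], in the form due to Finner [10]. Let $A$ be an event in a product of $m$ discrete probability spaces. Let $A^B$ be the set of points that can be moved into $A$ by changing the coordinates in $B$. If $B_1,\dots,B_m$ are the cyclic intervals of length $k<m$, then $\prod_i\Pr(A^{B_i})\ge\Pr(A)^{m-k}$. Hence

$$\frac1m\sum_i\Pr(A^{B_i})\ge \Pr(A)^{1-k/m}. \tag{2}$$

**Bourgain's theorem** [11, Appendix], in the form of [19, Theorem 10.47]. Let $F=\sum_S F_S$ be the orthogonal (Hoeffding) decomposition of a Boolean function on a finite product space. Its total influence is $\sum_a\mathbb E\,\mathrm{Var}_a F$. For all $K,\zeta>0$ there are $d$ and $M$ with the following property. If the total influence is at most $K$, each point $p$ has a set $J_p$ of at most $M$ coordinates such that

$$\mathbb E\sum_{S:\ |S|>d\ \text{or}\ S\not\subseteq J_p}F_S(p)^2\le \zeta^2/2 .$$

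## 3. The cost of gender neutrality

Gender neutrality turns a pre-round into a tournament between preference tables. We use the following continuous form of Landau's condition on tournament scores [16].

**Lemma 1.** *Let $\pi$ be a random variable in $[0,1]$ and let $0<\delta\le1$. If $\mathbb E(s-\pi)_+\le s^2/2+\delta$ for all $s\in[0,1]$, then $\mathbb E\pi^t\ge 1/(1+t)-2\sqrt\delta$ for all $t\in(0,1]$.*

*Proof.* The function $\varphi(u)=\min(u^t,u\delta^{(t-1)/2})$ is concave and increasing, with slope at most $\delta^{-1/2}$. So $\varphi(u)=\varphi(1)-\int(s-u)_+\,d\nu(s)$ for a measure $\nu$ on $[0,1]$ of mass at most $\delta^{-1/2}$. A uniform variable $U$ has $\mathbb E(s-U)_+=s^2/2$, so $\mathbb E\varphi(\pi)\ge\int_0^1\varphi-\sqrt\delta$. Finally, $\varphi(u)\le u^t$, with equality for $u\ge\sqrt\delta$. $\Box$

The *least-list rule* writes the lists as words over $1,\dots,n$ and sorts the words of each gender. The gender with the lexicographically smaller sorted sequence loses, and ties go to the men. This rule is gender neutral but not peer indifferent.

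**Theorem 1.** *For every gender neutral pre-round $f$ and all $1\le k<n$,*

$$V_k(f)\ge\frac{n}{2n-k}-n^{-\omega(1)},\qquad N(f)\ge\frac{n}{2n-1}-n^{-\omega(1)}.$$

*The least-list rule attains both bounds up to $n^{-\omega(1)}$.*

*Proof.* Let $\pi$ be the probability that the women win, given the men's lists. Let $\delta$ be the probability of equal signatures, which is $n^{-\omega(1)}$ by (1). Fix $s$, let $H$ be the indicator of $\pi<s$, and put $g=\mathbb EH$.

The variables $H$ and $H^T$ depend on the lists of different genders, so they are independent. By symmetry,

$$\mathbb E[\pi H]=\mathbb E[fH]=\tfrac12\mathbb E[fH+f^TH^T]\ge\tfrac12(g^2-\delta).$$

Therefore $\mathbb E(s-\pi)_+\le sg-g^2/2+\delta\le s^2/2+\delta$.

Apply (2) to the women's lists, with the men's lists fixed. Averaged over the cyclic intervals of $k$ women, the probability that the coalition can win is at least $\mathbb E\pi^{1-k/n}$. By Lemma 1, this is at least $n/(2n-k)-2\sqrt\delta$. The same holds for men. Summing the case $k=1$ over all agents, and subtracting the $n$ agents whose side already wins, gives the bound on $N(f)$.

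Under the least-list rule, a coalition of $k$ agents cannot win if the unique least word among the other $2n-k$ belongs to its own gender. This has probability $(n-k)/(2n-k)-n^{-\omega(1)}$. $\Box$

On suitable profiles, every stable marriage procedure acts as a pre-round, and winning it is a real gain. For odd $n\ge5$, let $\mathcal D_n$ be the distribution in which, with indices modulo $n$:

- the list of $m_i$ begins $w_{i+1}>w_{i-1}$;
- the list of $w_i$ begins $m_{i+1}>m_{i-1}$;
- the rest of each list is independent and uniformly random.

**Theorem 2.** *At no profile in the support of $\mathcal D_n$ can a coalition make all its members better off under the men-proposing Gale-Shapley algorithm. By contrast, for every gender neutral stable marriage procedure and every $1\le k<n$, some fixed $k$ women can all become better off by lying, with probability at least $\frac{k}{2(2n-k)}-n^{-\omega(1)}$ under $\mathcal D_n$.*

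*Proof.* The men have distinct first choices. The Gale-Shapley algorithm gives them these without consulting the women's lists, which proves the first claim.

This matching gives each woman her second choice, so every stable matching gives her one of her first two. These pairs form a single cycle of length $2n$. Hence there are exactly two stable matchings, and mirroring exchanges them.

Let $f=1$ when the procedure gives the women their first choices. The lower bound in Theorem 1 used only independence, mirror symmetry and a small value of $\delta$. Here $\delta\le(n!)^2/((n-2)!)^n$. So some $k$ women can make $f=1$, by reordering the tails of their lists, with probability at least $n/(2n-k)-n^{-\omega(1)}$. Subtract $\Pr(f=1)\le1/2+\delta$. $\Box$

## 4. The signature rule

The signature rule penalises the gender that contains the two most similar lists. A liar can break up such a pair, but only by belonging to it.

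**Theorem 3.** *The signature rule satisfies $N\le1+o(1)$ and, uniformly in $1\le k\le n$,*

$$V_k\le\frac1{1+(1-k/n)^2}+o(1).$$

*Proof.* Given two lists, write the second in the numbering that turns the first into $1,2,\dots,n$. Do the same with their roles exchanged, and call the smaller word their *distance*. A signature begins with $1,2,\dots,n$, followed by the least distance between two lists of that gender.

Let $q(u)$ be the probability that a random list has distance at most $u$ from a given list. It does not depend on the given list, and its jumps are at most $2/n!$. Let $D_j$ be the least distance among $j$ random lists, with $D_0=D_1=\infty$, and put $Q_j(u)=\Pr(D_j>u)$.

Add a further list. Given the first $j$ lists, it is within distance $u$ of each with probability $q=q(u)$. Unconditionally, any two of these events have joint probability $q^2$. The Bonferroni inequalities give

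$$0\le Q_{j+1}-(1-jq)Q_j\le j^2q^2 .$$

Thus $Q_j=e^{-j^2q/2}+O(1/n)$, uniformly for $j\le n$ and bounded $n^2q$. In particular, $\xi=n^2q(D_n)/2$ converges in law to an exponential variable of mean one.

A coalition of $k$ agents can win only if the least distance among the other $n-k$ lists of its gender is at least the least distance in the opposite gender. Equality has probability $n^{-\omega(1)}$. With $t=1-k/n$, it follows that

$$V_k\le\mathbb E\,Q_{n-k}(D_n)+o(1)=\mathbb E\,e^{-t^2\xi}+o(1)=\frac1{1+t^2}+o(1).$$

Similarly, the expected number of pivotal agents of each gender is at most

$$\mathbb E\big[n\big(Q_{n-1}(D_n)-Q_n(D_n)\big)\big]+o(1).$$

The quantity $n(Q_{n-1}-Q_n)$ is at most $2$, because it is the expected number of lists whose removal destroys all of a nonempty set of close pairs. It is also at most $n^2qQ_{n-1}$, which is $2\xi e^{-\xi}+o(1)$ for bounded $\xi$. Since $\int_0^\infty2xe^{-2x}\,dx=1/2$, the result follows. $\Box$

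This also bounds the manipulability that the rule adds to the Gale-Shapley algorithm. Agents on the winning side have their best stable partners, and no individual lie obtains a better one under any stable procedure [7]. So anyone who can gain by lying is either pivotal or can already manipulate the selected version of the algorithm. The pre-round adds at most $1+o(1)$ manipulators in expectation.

**Example 1.** The direction of the comparison is essential. Suppose that the gender with the smaller signature wins instead. Any agent can then copy the list of a peer and create the least possible distance. With probability $1-o(1)$, all $n$ agents on the losing side are pivotal. For the same reason, under the original rule a single agent can hand victory to the opposite gender.

## 5. The cost of peer indifference

We now show that the signature rule is asymptotically optimal.

**Theorem 4.** *Let $(f_n)$ be any sequence of gender neutral, peer indifferent pre-rounds. The expected number of easily pivotal agents is at least $1-o(1)$. Moreover, uniformly in $1\le k\le n$,*

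$$V_k(f_n)\ge\frac1{1+(1-k/n)^2}-o(1).$$

The intuition is that all lists look alike up to renaming, so anything that decides the pre-round involves at least two agents. The difficulty is that a pre-round need not treat the genders separately. For instance, the lists of two men might appoint a woman as referee.

We show that a pre-round with few pivotal agents is decided by a Poisson number of small groups. Each relevant group has one gender and can only harm that gender. We then repeat the argument of Theorem 1 with groups in place of agents.

### 5.1 Reduction to few pivotal agents

We work in a slightly larger model. The *state* of an agent consists of a uniformly random list and an independent *flag*. Flags are independent and identically distributed, and each of their values has probability at least a fixed $\varepsilon>0$. Renaming and mirroring carry flags along. Agents now rewrite or redraw their whole state.

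**Proposition 1.** *Let $F=F_n$ be Boolean functions of the states that are invariant under renaming. Suppose that $\Pr(F=F^T=0)\to0$, and that the expected number of easily pivotal agents is at most a constant $K$.*

*(a) Fix $t\in(0,1)$. Let $B$ contain each woman independently with probability $1-t$. Then $B$ can make $F=1$ with probability at least $1/(1+t^2)-o(1)$.*

*(b) If $\mathbb EF\to1/2$, the expected number of easily pivotal women is at least $1/2-o(1)$.*

*Proof of Theorem 4 from Proposition 1.* If the first claim fails, the expected number of easily pivotal agents is bounded along a subsequence on which it fails. Apply (b), with a constant flag, to $f$ and to $1-f^T$. This gives $1/2-o(1)$ for each gender, a contradiction.

For coalitions, fix $\varepsilon\le1/10$ and give each agent $a$ an independent uniform label $u_a\in[0,1]$. Take $b\in[\varepsilon,2\varepsilon]$ and $c\in[3\varepsilon,4\varepsilon]$. Call a man *free* if $u_a<b$, and a woman *free* if $u_a<c$. The flag records which of $[0,b)$, $[b,c)$ and $[c,1]$ contains the label.

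Let $F=1$ if, for every choice of lists by the free men, the free women have lists that make $f=1$. Being free is an agent's best state. So a pivotal agent is not free, and changes $F$ by becoming free. By Russo's formula, the expected number of pivotal agents is at most $(\partial_c-\partial_b)\mathbb EF$. The average of this quantity over the rectangle of pairs $(b,c)$ is at most $2/\varepsilon$. Choose a pair at which it is at most $2/\varepsilon$.

Suppose that $F=F^T=0$. The men with $u_a<b$ can force $f=0$ whatever the women with $u_a<c$ do. The women with $u_a<b$ can force $f^T=0$ whatever the men with $u_a<c$ do. Using both strategies produces a profile with $f=f^T=0$, and hence with equal signatures. With probability $1-o(1)$, at most $n/2$ agents have $u_a<b$. So (1) gives $\Pr(F=F^T=0)\to0$.

If $B$ can make $F=1$, then $B$ together with the free women can make $f=1$. This set is independent of the lists, and has size at most $(1-t+5\varepsilon)n$ with probability $1-o(1)$. Part (a), followed by $\varepsilon\to0$, proves the bound for $k=\lceil\alpha n\rceil$ and each fixed $\alpha\in(0,1]$. Uniformity follows because $V_k\ge1/2$ is nondecreasing in $k$ and the limiting function is continuous. $\Box$

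The rest of this section proves Proposition 1. Fix a small $\zeta>0$. It suffices to prove the bounds along a subsequence of any given subsequence, with an error that vanishes as $\zeta\to0$. Implied constants may depend on $K,\varepsilon,\zeta$ and the subsequence, but not on $n$.

### 5.2 Cores

A *pattern* $\sigma$ assigns states to some of the agents. We write $|\sigma|$ for their number and $P(\sigma)$ for the probability that a random profile contains $\sigma$. The profile $p[\sigma]$ is $p$ overwritten by $\sigma$.

For a nonnegative function $v$ that vanishes on patterns of size greater than $d$, put

$$v^*(\sigma)=\sum_{\tau\supseteq\sigma}v(\tau)P(\tau)/P(\sigma).$$

Since each such $\tau$ has at most $2^d$ subpatterns,

$$v^{**}\le2^dv^*,\qquad\text{and in particular}\qquad\sum_\sigma P(\sigma)v^*(\sigma)\le2^dv^*(\emptyset). \tag{3}$$

Grouping pairs of patterns by their common part $\rho$ gives

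$$\mathbb E\Big(\sum_{\sigma\subseteq p}v(\sigma)\Big)^2\le\sum_\rho P(\rho)v^*(\rho)^2. \tag{4}$$

If the sum on the left is restricted to patterns containing a given agent, so may be the sum on the right.

**A local formula for $F$.** Agent $a$ is easily pivotal with probability $\mathbb E[(1-\theta_a)\mathbf 1\{\theta_a\ge n^{-2}\}]$. So the total influence $\sum_a\mathbb E\,\theta_a(1-\theta_a)$ is at most $K+2/n$.

Take $d$ and $M$ from Bourgain's theorem, and choose $\kappa>0$ with $2^M\kappa^2\le\zeta^2/2$. The functions $\tilde F_S=F_S\mathbf 1\{|S|\le d,\ |F_S|\ge\kappa\}$ satisfy $\sum_S\|F_S-\tilde F_S\|_2^2\le\zeta^2$. Projecting each of them onto the $S$-component shows that

$$\sum_S\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,\mathbb E[\tilde F_S\mid p_R]$$

is within $\zeta$ of $F$ in $L^2$. Collect the terms by $R$ and write this sum as $\sum_{\sigma\subseteq p}h(\sigma)$. The function $h$ is invariant under renaming and vanishes for $|\sigma|>d$. Moreover,

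$$\sum_\sigma P(\sigma)|h(\sigma)|\le2^d\sum_S\mathbb E|\tilde F_S|\le2^d/\kappa .$$

**Heavy and light patterns.** Put $v(\sigma)=|h(\sigma)|+|h(\sigma^T)|$. Let $\nu_n$ be the measure on $[0,\infty]$ that places mass $P(\sigma)v^*(\sigma)$ at the point $v^*(\sigma)$, for each nonempty $\sigma$. Its total mass is bounded by (3). Pass to a subsequence on which $\nu_n$ converges weakly to some $\nu$.

Choose $\eta>0$ with $\nu((0,\eta])<\zeta$. Then there is a sequence $\gamma=\gamma_n\to0$ with $\nu_n([\gamma,\eta])\le\zeta$ for large $n$. Call a nonempty pattern *heavy* if $v^*>\eta$, and *light* if $v^*<\gamma$.

Set $h(\tau)=0$ whenever $\tau$ has a nonempty subpattern that is neither heavy nor light, and leave $v$ unchanged. This removes terms of total weight at most $\zeta$, so

$$\mathbb E\Big|F(p)-\sum_{\tau\subseteq p}h(\tau)\Big|\le2\zeta. \tag{5}$$

A *core* is a heavy pattern whose proper nonempty subpatterns are all light. The set of cores is invariant under renaming and mirroring, and no core properly contains another. Let $\chi$ be its indicator, and let $\lambda=\chi^*(\emptyset)$ be the expected number of cores in a profile.

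**Lemma 2.** *We have $\lambda=O(1)$. For large $n$, every core has at least two agents, and $\chi^*\le1$ on nonempty patterns. Uniformly over light patterns, $\chi^*=o(1)$. The cores that contain a given agent have total probability at most $d\lambda/n$.*

*Proof.* Since $\chi\le v^*/\eta$, (3) gives $\chi^*\le2^dv^*/\eta$. This bounds $\lambda$, and bounds $\chi^*$ on light patterns. On a core, $\chi^*=1$, and on all other nonempty patterns it is zero. The last claim follows from symmetry.

Renaming takes a one-agent pattern to any agent of the same gender with any list. Its orbit therefore has total probability at least $\varepsilon n$. By (3), $v^*=O(1/n)$ on this orbit, so the pattern is not heavy. $\Box$

### 5.3 Planting the cores

Let $C$ be a Poisson process on the set of cores, with intensity $P(\tau)$ at $\tau$. Let $\beta$ be an independent random profile, which we call the *background*. Call $C$ *disjoint* if no agent occurs in two of its members. By Lemma 2, this fails with probability $O(1/n)$.

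If $C$ is disjoint, we call its agents *planted* and write $\beta[C]$ for the overwritten profile. Write $\Pr_0$ and $\mathbb E_0$ for probability and expectation given that $\beta$ contains no core. Under $\Pr_0$, the background and $C$ are still independent.

**Lemma 3.** *The probability that $\beta$ contains no core is $e^{-\lambda}+o(1)$. Under $\Pr_0$, the law of $\beta[C]$ is within $o(1)$ in total variation of the law of a random profile.*

*Proof.* Suppose that $C$ is disjoint and plants a pattern $\rho$ with $|\rho|\le d$. Then $\rho$ splits into blocks $\rho_i$ that lie in distinct members of $C$. The probability of this is at most

$$\sum_{\text{partitions of }\rho}\ \prod_iP(\rho_i)\chi^*(\rho_i)=O(P(\rho)). \tag{6}$$

Let $\mathcal G$ be the event that $C$ is disjoint and its members are exactly the cores of $\beta[C]$. We claim that $\mathcal G$ and the event that $\beta$ has no core differ by probability $o(1)$.

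Assume that $C$ is disjoint. If only $\mathcal G$ holds, some core of $\beta$ meets a planted agent, which has probability $O(1/n)$. If only the other event holds, $\beta[C]$ contains a core $\tau\notin C$ that meets a planted agent. The blocks of the planted part of $\tau$ are then proper subpatterns of $\tau$, so they are light. By the sum in (6), this has probability $o(P(\tau))$, uniformly in $\tau$. Summing over $\tau$ proves the claim.

For every profile $q$ whose cores are pairwise disjoint, direct multiplication gives

$$\Pr(\mathcal G\text{ and }\beta[C]=q)=e^{-\lambda}P(q).$$

The remaining profiles have total probability at most $\sum_{\rho\text{ light}}P(\rho)\chi^*(\rho)^2=o(1)$. Both statements follow. $\Box$

In particular, events of probability $o(1)$ also have probability $o(1)$ under $\Pr_0$.

### 5.4 A core can only harm its own side

For a set $U$ of planted agents, let $\beta[U]$ be the profile in which only those agents are overwritten.

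**Lemma 4.** *With probability $1-o(1)$, the process $C$ is disjoint and the following hold.*

*(i) The value $F(\beta[U])$ depends only on which members of $C$ lie wholly in $U$.*

*(ii) Let $\tau\in C'\subseteq C$. If $F(\beta[C'])\ne F(\beta[C'-\tau])$, then every agent of $\tau$ is easily pivotal at $\beta[C']$.*

*Proof.* For a nonnegative function $g$ on profiles, put

$$Tg(p)=\sum_{\tau\text{ core}}P(\tau)\sum_{\sigma\subseteq\tau}g(p[\sigma]).$$

Then $\mathbb E\,Tg=\mathbb E[g(p)\sum_{\sigma\subseteq p}\chi^*(\sigma)]$. The inner sum has bounded second moment by (3), (4) and Lemma 2. So if $g$ is uniformly bounded and $\mathbb Eg\to0$, then $Tg$ has the same two properties. For such $g$ and every fixed $L$,

$$\mathbb E\Big[\mathbf 1\{C\text{ disjoint},\,|C|\le L\}\sum_Ug(\beta[U])\Big]\le\sum_{j\le L}\mathbb E\,T^jg\to0. \tag{7}$$

Since $\mathbb E|C|=O(1)$, the restriction on $|C|$ can be dropped when we conclude that an event has probability $o(1)$. We apply (7) twice.

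First, call a profile *exceptional* if some agent $a$ on the winning side has $\theta_a<n^{-2}$. This has probability at most $2n\cdot n^{-2}$. So with probability $1-o(1)$, no $\beta[U]$ is exceptional.

Second, let $z_a$ indicate that $a$ is easily pivotal, and take

$$g(p)=\sum_{\tau\text{ core}}P(\tau)\sum_{\sigma\subsetneq\tau}\ \sum_{a\in\tau}z_a(p[\sigma]).$$

This function is bounded. Let $e_a(\sigma)$ be the sum of $P(\tau)/P(\sigma)$ over the cores $\tau\supsetneq\sigma$ that contain $a$. Then

$$\mathbb Eg=\sum_a\mathbb E\Big[z_a(p)\sum_{\sigma\subseteq p}e_a(\sigma)\Big].$$

By Lemma 2, $e_a=o(1)$ uniformly, including at the empty pattern. Also $e_a^*\le2^de_a$ and $\sum_a\sum_\sigma P(\sigma)e_a(\sigma)\le d2^d\lambda$. Hence (4) gives

$$\sum_a\mathbb E\Big(\sum_{\sigma\subseteq p}e_a(\sigma)\Big)^2=o(1).$$

As $\sum_a\mathbb Ez_a\le K$, the Cauchy-Schwarz inequality gives $\mathbb Eg\to0$.

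By the Mecke formula for Poisson processes, (7) now bounds the expected number of triples $(\tau,U,a)$ such that $a\in\tau\in C$, the core $\tau$ is not wholly in $U$, and $a$ is easily pivotal at $\beta[U]$. So with probability $1-o(1)$ there is no such triple.

Suppose that adding an agent $a\in\tau$ to $U$ changes $F$. Neither profile is exceptional, so $a$ is easily pivotal at the one where $a$'s side loses. That profile must contain all of $\tau$. Thus $F$ changes only when a core is completed, which proves (i). Any agent of $\tau$ can be added last, which proves (ii). $\Box$

Pivotal agents belong to the losing side. On the event of Lemma 4, cores containing both genders therefore have no effect, and cores of women can only decrease $F$.

### 5.5 The tournament between cores

Let $C_M$ and $C_W$ consist of the all-male and all-female members of $C$. They are independent Poisson processes. For a collection $D$ of female cores, put

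$$\Phi(D)=\min_{D'\subseteq D}F(\beta[C_M\cup D']),$$

where $F$ is read as $0$ if the cores overlap. The function $\Phi$ is nonincreasing in $D$. On the event of Lemma 4, the minimum is attained at $D'=D$ for all $D\subseteq C_W$, and $\Phi(C_W)=F(\beta[C])$. Define

$$\pi=\mathbb E[\Phi(C_W)\mid\beta,C_M].$$

We would like to apply Lemma 1 to $\pi$. The obstacle is that $\pi$ and its mirror image share the background. The next proof shows that the background has almost no effect on the distribution of $\pi$.

**Lemma 5.** *For large $n$ and all $r\in(0,1]$, we have $\mathbb E_0\pi^r\ge1/(1+r)-2\sqrt{6\zeta}$.*

*Proof.* Call a pattern *thin* if all its nonempty subpatterns are light. For disjoint $C$, consider the sum

$$\sum_{\rho,\sigma}h(\rho\cup\sigma).$$

Here $\rho$ ranges over the subpatterns of the planted pattern, and $\sigma$ over the thin subpatterns of $\beta$ that avoid the planted agents. Let $\Psi(\beta,C)$ be this sum clipped to $[0,1]$, and let $\Psi=0$ if $C$ is not disjoint.

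If $h(\rho\cup\sigma)\ne0$ and $\sigma$ is not thin, then $\sigma$ has a heavy subpattern, and a minimal one is a core. So when $\beta$ has no core, the restriction to thin patterns omits nothing. Put $\pi'=\mathbb E[\Psi\mid\beta,C_M]$. By (5) and Lemmas 3 and 4,

$$\mathbb E_0|\pi-\pi'|\le2\zeta+o(1).$$

Fix $s\in[0,1]$. Let $H$ equal $1$ if $\pi'\le s$, equal $0$ if $\pi'\ge s+\zeta$, and be linear in $\pi'$ in between. Put $G(\beta)=\mathbb E[H\mid\beta]$.

We claim that $\mathrm{Var}\,G\to0$ for an unconditioned background. Let $u(\sigma)=v^*(\sigma)\mathbf 1\{\sigma\text{ thin}\}$. By (6), the terms of the sum that involve a given thin $\sigma$ have expected total absolute value $O(u(\sigma))$, where the expectation is over $C$. So if $\beta$ and $\beta'$ differ only at agent $a$,

$$|G(\beta)-G(\beta')|=O\Big(\sum_{a\in\sigma\subseteq\beta}u(\sigma)+\sum_{a\in\sigma\subseteq\beta'}u(\sigma)\Big).$$

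For nonempty $\rho$, the value $u^*(\rho)$ is zero unless $\rho$ is light, and it is at most $2^dv^*(\rho)$. The Efron-Stein inequality, (4) and (3) give

$$\mathrm{Var}\,G=O\Big(\sum_{\rho\text{ light}}P(\rho)v^*(\rho)^2\Big)=O(\gamma).$$

This proves the claim. With $\bar G=\mathbb EG$, it follows that $G(\beta)-\bar G\to0$ in probability, also under $\Pr_0$.

Mirroring both $\beta$ and $C$ preserves $\Pr_0$. The mirror image $H^T$ of $H$ depends only on $\beta$ and $C_W$. Thus $H$ and $H^T$ are independent given $\beta$, and

$$\mathbb E_0[HH^T]=\mathbb E_0[G(\beta)G(\beta^T)]=\bar G^2+o(1).$$

Evaluate $F$ and $F^T$ at $\beta[C]$. Since $F+F^T\ge1$ with probability $1-o(1)$,

$$\mathbb E_0[\pi H]=\tfrac12\mathbb E_0[FH+F^TH^T]+o(1)\ge\tfrac12\bar G^2-o(1).$$

Finally, $(s-\pi')_+\le(s-\pi')H+\zeta$. Replacing $\pi'$ by $\pi$ on both sides gives

$$\mathbb E_0(s-\pi)_+\le s\bar G-\tfrac12\bar G^2+5\zeta+o(1)\le\tfrac12s^2+5\zeta+o(1).$$

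All estimates are uniform in $s$, so Lemma 1 applies with $\delta=6\zeta$. $\Box$

### 5.6 Breaking the cores

*Proof of Proposition 1.* Fix $\beta$ and $C_M$. Let $R(r)$ be the probability that $\Phi=1$ when each member of $C_W$ is retained independently with probability $r$. Thus $R(1)=\pi$.

Split $C_W$ into $m$ independent, identically distributed parts. As $\Phi$ is nonincreasing, the best way to change a part is to delete it. So (2) gives $R(j/m)\ge\pi^{j/m}$. By continuity,

$$R(r)\ge\pi^r\qquad(0<r\le1). \tag{8}$$

(a) At the profile $\beta[C]$, let every planted woman in $B$ report her state in $\beta$. By Lemma 4, with probability $1-o(1)$ the resulting value of $F$ is $\Phi(D)$, where $D$ consists of the female cores that miss $B$. Each core has at least two agents, so it misses $B$ with probability at most $t^2$. These events are independent for disjoint cores.

By Lemma 3, (8) and Lemma 5, the coalition can win at a random profile with probability at least

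$$\mathbb E_0R(t^2)-o(1)\ge\frac1{1+t^2}-2\sqrt{6\zeta}-o(1).$$

Now let $\zeta\to0$.

(b) Let $Z$ count the cores $\tau\in C_W$ with $\Phi(C_W)=0$ and $\Phi(C_W-\tau)=1$. Both sides of (8) agree at $r=1$, so differentiating there gives

$$\mathbb E[Z\mid\beta,C_M]=-R'(1)\ge\pi\ln(1/\pi).$$

On the event of Lemma 4, the profile $\beta[C]$ has at least $2Z$ easily pivotal women. The variable $Z\le|C|$ has bounded second moment. By Lemma 3, a random profile therefore has at least $2\,\mathbb E_0[\pi\ln(1/\pi)]-o(1)$ easily pivotal women in expectation.

For $0<x\le1/2$ and $y\in[0,1]$, Taylor's theorem gives $y\ln(1/y)\ge(y^{1-x}-y)/x-2x$. Since $\mathbb E_0\pi=1/2+o(1)$, Lemma 5 yields

$$\mathbb E_0[\pi\ln(1/\pi)]\ge\frac1{2(2-x)}-\frac{2\sqrt{6\zeta}}x-2x-o(1).$$

Letting $\zeta\to0$ and then $x\to0$ gives the limit $1/4$, as required. $\Box$

## 6. Related work

Gender neutrality and peer indifference go back to Masarani and Gokturk [18]. The pre-round and the signature rule are due to Pini et al. [20], who study the worst-case complexity of manipulating gender neutral procedures. Endriss [8] and Bubboloni, Gori and Meo [4] determine when such symmetries can hold on every profile. We instead allow a negligible exceptional set and measure how far the choice of side can be controlled. Klaus and Klijn [15] obtain fairness from random mechanisms, whereas our procedures are deterministic.

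Roth [22] showed that every stable procedure can be manipulated at some profile. Teo, Sethuraman and Tan [23] compute optimal lies against the Gale-Shapley algorithm with complete lists. Theorem 2 isolates manipulations that gender neutrality itself makes unavoidable.

A pre-round is a one-round coin flip in the full information model of Ben-Or and Linial [2]. With one-bit messages, Ajtai and Linial [1] resist coalitions of order $n/\log^2n$, while Kahn, Kalai and Linial [14] show that coalitions of order $n/\log n$ can nearly force the result. Chattopadhyay and Gurumukhani [5] recently proved that, with messages of any length, $O(n/\sqrt{\log n})$ players can nearly force one of the two outcomes. Those coalitions may push in either direction. We can resist coalitions of linear size because each agent pushes only towards their own side.

That a biased OR function resists pressure in one direction is known [3, 9], and the least-list rule builds on this idea. Coin tossing among players with known preferences is studied in [6, 24], using interaction and cryptography. We are not aware of an earlier determination of the one-round optimum for two opposing teams, with or without symmetry under renaming.

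The principle that bounded influence forces local structure is due to Friedgut and Bourgain [11], and was developed further by Hatami [13]. Our addition is to combine it with one-sided incentives and the tournament argument, which gives sharp constants.

## 7. Conclusions

For uniformly random complete lists, we have determined how well the choice of the proposing side can be protected from fully informed agents of one gender who want to propose. Half of one gender can win the best gender neutral pre-round with probability tending to $2/3$. Peer indifference raises this to $4/5$, and doubles the expected number of pivotal agents. Among gender neutral, peer indifferent pre-rounds, the signature rule is asymptotically optimal for every coalition size.

Several questions remain. What is the optimum when preferences are correlated? Can the bounds be lowered if we count only lies that improve every liar's own partner? Finally, Example 1 shows that one accomplice of the other gender defeats the signature rule. How large a mixed coalition can a peer indifferent pre-round resist?
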